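\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\K}{\mathcal K}
\newcommand{\An}{\operatorname{An}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Output Selection and Observer Design for Boolean Control Networks with
Generic Noise: An Exact Graph-Theoretic Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Boolean control networks with unreliable nodes. At every step a node
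may miss its update, with a probability that depends on its value, and a node
or an input may be forced to zero or one. The failure probabilities are known
and may be arbitrarily small. For arbitrary update functions and generic
failure probabilities, we prove that the distribution of the outputs determines
the distribution of the initial state if and only if every node has a walk to a
measured node. One output probability per time step suffices, and exactly
$2^n-1$ of them determine the joint distribution of the $n$ nodes. In this
setting the minimal observability problem is thus solved optimally in linear
time, and a strongly connected network needs one sensor. For bounded in-degree
and failure probabilities drawn independently from bounded densities, we also
design a polynomial-complexity observer. It recovers a fixed initial state with
high probability from $O(\log n)$ repeated runs, using an arbitrarily small
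constant fraction of the nodes, on average, as additional sensors.
\end{abstract}

\section{Introduction}

A Boolean network~(BN) is a collection of on/off state-variables~(SVs), each
updated by a logical function of the others. BNs have served as models of gene
regulation since the work of Kauffman~\cite{kauffman}. Adding Boolean inputs
gives a Boolean control network~(BCN).

Usually only a few SVs can be measured. The \emph{minimal observability
problem} asks for a smallest set of SVs whose time course determines the
initial state. For deterministic networks there are two obstacles. First,
testing observability is NP-hard~\cite{laschov}, and exact methods such
as~\cite{liu22} use matrices of exponential size. Second, the optimum is often
large. If each of the $n$ update functions is an AND or an OR of two literals,
then at least $0.188n$ sensors are needed~\cite{sun}. A nine-node model of the
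mammalian cell cycle needs eight~\cite{laschov,wm}.

Our starting point is the graph-theoretic approach of Weiss and Margaliot.
They characterized observability of conjunctive BNs through the dependency
graph, and obtained optimal output selection and an observer in linear
time~\cite{wmcbn}. In~\cite{wm} they extended the approach to general BCNs
(see also~\cite{zhu}). There the condition is only sufficient, and the selection
is sub-optimal. In particular, information is traced only through nodes of
in-degree one.

One would like a condition on the graph that is necessary and sufficient for
arbitrary update functions. For linear systems, Lin~\cite{lin} obtained such a
condition by discarding an exceptional set of parameter values. For nonlinear
differential equations, Liu, Slotine and Barab\'asi~\cite{lsb} proposed placing
sensors so that every variable influences one of them, and found this
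sufficient in many biochemical models. Joly~\cite{joly} proved related results
for generic vector fields. A deterministic BCN has no continuous parameters,
and for it this rule fails badly: a strongly connected conjunctive BN with all
in-degrees at least two needs a sensor at every node~\cite{wmcbn}.

Here, we show that the rule is exactly right for BCNs with generic noise. We
keep the update functions and give each node four failure probabilities. The
deterministic BCN is the case where all failure probabilities vanish. We ask
whether the distribution of the outputs determines that of the initial state,
which is the natural question when a population of cells is measured. We prove
the following.
\begin{enumerate}
\item For generic failure probabilities, the network is observable in this
sense iff every node has a walk to a sensor (Thm.~\ref{thm:main}). An optimal
set of sensors can then be found in linear time (Corollary~\ref{cor:opt}).
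\item More generally, for any real function $h$ of the state, we determine
exactly what the time course of its mean generically reveals about the initial
distribution (Thm.~\ref{thm:mean}). In a strongly connected network, any
non-constant $h$ reveals all of it.
\item For bounded in-degree and independently drawn failure probabilities with
bounded densities, an expected $O(n/\log\log n)$ additional sensors allow a
fixed initial state to be recovered in polynomial time from polynomially many
runs (Thm.~\ref{thm:select}). Some networks require $\Omega(n/\log n)$ sensors
for this (Prop.~\ref{prop:lower}).
\end{enumerate}
Throughout, the failure probabilities are known. The first two results concern
exact output statistics, and the third uses repeated runs. None of them asserts
recovery from a single run or in the absence of noise.

Our notion of observability is that of van Handel~\cite{vanhandel}. See
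also~\cite{zeng} for ensembles of linear systems and~\cite{lzc} for
probabilistic BNs. For a given network it can be tested by linear algebra in
dimension~$2^n$. Different notions, based on individual sample paths, are
studied in~\cite{fv20,xu}, again with matrices of exponential size. We know of
no earlier criterion for stochastic BNs that is necessary and sufficient and
uses only the dependency graph. Lin's theorem does not supply one. It requires
independent matrix entries, whereas our $2^n\times2^n$ transition matrix has
only four parameters per node and two per input. We work instead with the
irreducible factors of the characteristic polynomial of an associated
generator.

Section~\ref{sec:pre} describes the model, and Section~\ref{sec:main} contains
the results and their proofs.

\section{Preliminaries}\label{sec:pre}

\subsection{Boolean Control Networks with Noise}

Let $S:=\{0,1\}$, $[i,j]:=\{i,\dots,j\}$ and $V:=[1,n]$. Consider the BCN
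\begin{equation}\label{eq:bcn}
\begin{aligned}
X_i(k+1)&=f_i(X(k),U(k)),\quad i\in V,\\
Y(k)&=(X_i(k))_{i\in\I},
\end{aligned}
\end{equation}
with state $X(k)\in S^n$, input $U(k)\in S^p$, and a set $\I\subseteq V$ of
\emph{measured} nodes.

In the associated \emph{noisy BCN}, every input and every node makes an
independent random choice at every step. Input $j$ is replaced by the constant
$b\in S$ with probability $\gamma_j^b$, and is otherwise unchanged. Call the
resulting vector $\tilde U(k)$. A node $i$ with current value $a$ then
\begin{itemize}
\item keeps its value, with probability $\alpha_i^a$;
\item is forced to $b\in S$, with probability $\beta_i^b$;
\item takes the value $f_i(X(k),\tilde U(k))$ otherwise.
\end{itemize}
Allowing $\alpha_i^0\ne\alpha_i^1$ means that switching on and switching off
may have different speeds, as in continuous-time Boolean models~\cite{stoll}.

Let $\theta\in\R^{4n+2p}$ collect these \emph{failure probabilities}. The value
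$\theta=0$ gives~\eqref{eq:bcn}. Let $t_i^{ab}$ be the probability that the next
value of node $i$ is one, given that its current value is $a$ and that $f_i$
evaluates to $b$. Then
\begin{equation}\label{eq:t}
\begin{aligned}
t_i^{00}&=\beta_i^1, & t_i^{01}&=1-\alpha_i^0-\beta_i^0,\\
t_i^{10}&=\alpha_i^1+\beta_i^1, & t_i^{11}&=1-\beta_i^0,
\end{aligned}
\end{equation}
and this is an invertible affine change of parameters.

For $g:S^n\to\R$, let $(P_ug)(x)$ be the mean of $g(X(k+1))$ given $X(k)=x$ and
$U(k)=u$. Thus,
\begin{equation}\label{eq:mean}
\E[g(X(k))\mid X(0)=x]=(P_{U(0)}\cdots P_{U(k-1)}g)(x).
\end{equation}
The entries of $P_u$ are integer polynomials in $\theta$. When showing that a
polynomial is nonzero, we may evaluate it at any real $\theta$, whether or not
its entries are probabilities.

\subsection{Observability}

\begin{definition}\label{def:obs}
The noisy BCN is \emph{observable on $[0,N]$} if, for every control sequence,
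different distributions of $X(0)$ give different distributions of
$(Y(0),\dots,Y(N))$. It is \emph{observable} if this holds for some $N$.
\end{definition}

A map between finite sets is injective iff the induced map on distributions is
injective. For $\theta=0$, Definition~\ref{def:obs} is therefore the definition
used in~\cite{fv13,wm}.

A statement holds for \emph{generic} $\theta$ if it holds outside the zero set
of a nonzero polynomial. It then holds on an open dense set of full measure,
and in particular for some arbitrarily small failure probabilities.

\subsection{Dependency Graph}

The dependency graph $G$ has vertex set $V$, and an arc $j\to i$ iff $f_i$
really depends on $x_j$. This is the reduced dependency graph of~\cite{wm}. As
there, we assume that the description of the BCN lists the true arguments of
each function.

For $T\subseteq V$, let $\An(T)$ be the set of nodes that have a walk, possibly
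of length zero, to a node of $T$. A set $A$ is \emph{closed} if $\An(A)=A$. The
nodes of a closed set form a noisy BCN of their own. A \emph{terminal component}
is a strongly connected component that no arc leaves. Every node has a walk to
a terminal component.

\subsection{Functions of the State}

We identify a real function of Boolean variables with its multilinear
polynomial. We call $M\subseteq V$ a \emph{monomial of $h$} if
$\prod_{i\in M}x_i$ has a nonzero coefficient in $h$. Let
$\partial_ig:=g|_{x_i=1}-g|_{x_i=0}$ and $\partial_T:=\prod_{i\in T}\partial_i$.
Let $\F_A$ be the space of real functions of $(x_i)_{i\in A}$. If $A$ is closed
then $P_u\F_A\subseteq\F_A$.

\section{Main Results}\label{sec:main}

\subsection{Necessary and Sufficient Condition for Observability}

\begin{theorem}\label{thm:main}
For any BCN~\eqref{eq:bcn}, the following statements are equivalent.
\begin{enumerate}[(a)]
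\item Every node has a walk to a measured node.
\item For generic $\theta$ and every control sequence, the numbers
\[
\Pr[Y(k)=(1,\dots,1)],\quad k\in[0,2^n-2],
\]
determine the distribution of $X(0)$.
\item The noisy BCN is observable for generic $\theta$.
\item The noisy BCN is observable for some $\theta$.
\end{enumerate}
\end{theorem}

Statement~(b) uses no correlations between different times. It also uses the
fewest possible numbers, as a distribution on $S^n$ has $2^n-1$ degrees of
freedom.

We derive Thm.~\ref{thm:main} from a result on arbitrary output functions. For
$h:S^n\to\R$, let
\[
\F(h):=\sum_{M\text{ a monomial of }h}\F_{\An(M)}.
\]

\begin{theorem}\label{thm:mean}
Let $h:S^n\to\R$ be non-constant, and let $r:=\dim\F(h)$. The functions
$P_{U(0)}\cdots P_{U(k-1)}h$, $k\ge0$, always lie in $\F(h)$. For generic
$\theta$ and every control sequence, those with $k\in[0,r-2]$, together with
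the constant function $1$, form a basis of $\F(h)$.
\end{theorem}

By~\eqref{eq:mean}, this says that the sequence $\E h(X(k))$ generically carries
the same information as the moments $\E g(X(0))$, $g\in\F(h)$. If $G$ is
strongly connected then these are all the moments.

The proof requires several auxiliary results. They concern an operator $L$ that
describes the limit in which nodes change their values rarely.

Fix numbers $\xi_1,\dots,\xi_n,\pi_1,\dots,\pi_p\in(0,1)$ that are algebraically
independent over $\mathbb Q$. Let
\[
\phi_i:=x_i-\xi_i,\qquad \phi_T:=\prod_{i\in T}\phi_i .
\]
We write functions as column vectors, and operators as matrices, in the basis
$(\phi_T)_{T\subseteq V}$. The coordinate vector of $\phi_T$ is $e_T$. Define
\[
w_i(x,u):=1+(1+x_i)f_i(x,u),\quad W_ig:=w_i(\cdot,\pi)\,\partial_ig,
\]
where products are taken as functions of Boolean variables. For indeterminates
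$\lambda_i,\eps_i$, let
\begin{equation}\label{eq:L}
L:=-\sum_{i\in V}\lambda_i\phi_i\partial_i+\sum_{i\in V}\eps_iW_i .
\end{equation}
At $\eps=0$ the nodes are uncoupled, and $L\phi_T=-\lambda_T\phi_T$, where
$\lambda_T:=\sum_{i\in T}\lambda_i$. We abbreviate $T\cup\{j\}$ by $T+j$ and
$T\setminus\{j\}$ by $T-j$.

\begin{lemma}\label{lem:entries}
Let $i\in T\subseteq V$. Then $(W_i)_{T-i,T}\ne0$. If $j\notin T$ and $j\to i$
is an arc, then also $(W_i)_{T+j,T}\ne0$ and $(W_i)_{T,T+j}\ne0$.
\end{lemma}

\begin{proof}
A function $g$ of the single variable $x_i$ satisfies
\begin{align*}
g&=g(\xi_i)+(\partial_ig)\phi_i,\\
g\phi_i&=\xi_i(1-\xi_i)\partial_ig+g(1-\xi_i)\phi_i .
\end{align*}
Apply this in each coordinate. For any $g$ and $Q,Q'\subseteq V$, the
coefficient of $\phi_{Q'}$ in $g\phi_Q$ is then
\[
(\partial_{Q\triangle Q'}g)(\xi^Q)\prod_{l\in Q\setminus Q'}\xi_l(1-\xi_l),
\]
where $\xi^Q$ is $\xi$ with $\xi_l$ replaced by $1-\xi_l$ for $l\in Q$. Since
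$\partial_i\phi_T=\phi_{T-i}$, algebraic independence reduces the lemma to
showing that the integer polynomials $w_i$ and $\partial_i\partial_jw_i$ are
nonzero. The first is positive at Boolean points. The second equals
\[
2(\partial_jf_i)|_{x_i=1}-(\partial_jf_i)|_{x_i=0}.
\]
At Boolean points $\partial_jf_i$ takes values in $\{-1,0,1\}$, so this
expression vanishes only where both of its terms do. This cannot happen
everywhere, as $f_i$ depends on $x_j$.
\end{proof}

We will switch off the coupling at some of the nodes. For $C\subseteq V$, let
$L_C$ be $L$ with $\eps_i=0$ for all $i\notin C$. Let $G_C$ be the graph that
retains only the arcs of $G$ ending in $C$, and define $\An_C$ accordingly. A
\emph{$C$-class} is an equivalence class of subsets of $V$, where $T$ and $T'$
are equivalent if $\An_C(T)=\An_C(T')$. We have
$L_C\phi_T\in\F_{\An_C(T)}$. Hence $L_C$ is block triangular, with one diagonal
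block $L_C[\K]$ for each $C$-class $\K$.

The next result shows that these blocks cannot be split further. The
corresponding fact for matrices with independent indeterminate entries goes
back to Frobenius (see~\cite{schneider}). Here the diagonal entries are far
from independent. We examine one crossing of two eigenvalues at a time, as in
degenerate perturbation theory.

\begin{lemma}\label{lem:irr}
Let $\K$ be a $C$-class. Suppose that either $\omega=z$ is a new indeterminate,
or $\omega=-\lambda_Z$ with $Z\cap C=\emptyset$ and $Z\notin\K$. Then
$q:=\det(\omega I-L_C[\K])$ is irreducible in $\R[z,\lambda,\eps]$.
\end{lemma}

\begin{proof}
The polynomial $q$ is homogeneous, and at $\eps=0$ it is the product of the
linear forms $\ell_T:=\omega+\lambda_T$, $T\in\K$. These forms are nonzero. No
two are proportional, as they involve different sets of variables. Suppose that
$q=g\tilde g$ with both factors non-constant. The factors are homogeneous, so
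setting $\eps=0$ splits $\K$ into two non-empty parts, according to which
factor $\ell_T$ divides.

Any $T\in\K$ can be enlarged to the common set $\An_C(T)$, within $\K$, by
adding one in-neighbor in $G_C$ at a time. Hence there are $T\in\K$,
$i\in T\cap C$ and an arc $j\to i$ with $j\notin T$, such that $T$ and $T+j$ lie
in different parts.

Set $\eps_l=0$ for $l\ne i$. Since $W_i\phi_Q=0$ when $i\notin Q$, we get
$q=q_1\prod_{Q\in\K,\,i\notin Q}\ell_Q$, where $q_1$ is the principal minor
indexed by the sets that contain $i$. Cancelling these linear factors from $g$
and $\tilde g$ gives $q_1=g_1\tilde g_1$. At $\eps_i=0$, one of
$g_1,\tilde g_1$ is divisible by $\ell_T$ and the other by $\ell_{T+j}$.

If $i\in Q$ and $\ell_Q=a\ell_T+b\lambda_j$, then the coefficient of $\lambda_i$
gives $a=1$, and so $Q\in\{T,T+j\}$. There is thus a real point at which
$\eps_i=\ell_T=\ell_{T+j}=0$, while $\ell_Q\ne0$ for every other $Q\in\K$
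containing $i$. Both $g_1$ and $\tilde g_1$ vanish at this point. The quadratic
term in the Taylor expansion of $q_1$ there is therefore a product of two
linear forms, and has rank at most two.

On the other hand, at this point the matrix defining $q_1$ is diagonal with
exactly two zero diagonal entries. So the quadratic term is a nonzero multiple
of the corresponding $2\times2$ minor,
\[
(\ell_T-a_1\eps_i)(\ell_{T+j}-a_2\eps_i)-a_3\eps_i^2 .
\]
Here $a_1,a_2\in\R$, and $a_3=(W_i)_{T+j,T}(W_i)_{T,T+j}\ne0$ by
Lemma~\ref{lem:entries}. As $\ell_T,\ell_{T+j},\eps_i$ are linearly independent,
this form has rank three, a contradiction.
\end{proof}

Lemma~\ref{lem:irr} will imply that an output that detects one eigenvalue of a
block detects all of them. We now find one such eigenvalue in each relevant
block.

Fix an inclusion-maximal monomial $M$ of $h$, so that $e_M^\top h\ne0$, and let
$D:=\An(M)$. For a closed set $A\subseteq D$, let $Z(A)$ consist of the nodes of
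$A$ that belong to $M$ or have an out-neighbor in $D\setminus A$. A walk from
$A$ to $M$ either ends in $A\cap M$ or leaves $A$, so
\begin{equation}\label{eq:AnZ}
\An(Z(A))=A.
\end{equation}
Write $Z:=Z(A)$ and $C:=D\setminus A$. Then $L_Ce_Z=-\lambda_Ze_Z$. The matrix
\[
H:=\lambda_ZI+L_C+e_Ze_Z^\top
\]
is invertible over $\R(\lambda,\eps)$, since at $\eps=0$ its determinant is
$\prod_{Q\ne Z}(\lambda_Z-\lambda_Q)$. As in Lemma~\ref{lem:irr}, no two factors
of this product are proportional. Since $He_Z=e_Z$, the row vector
$\psi_A:=e_Z^\top H^{-1}$ is the unique solution of
\begin{equation}\label{eq:psi}
\psi_AL_C=-\lambda_Z\psi_A,\qquad \psi_Ae_Z=1 .
\end{equation}

\begin{lemma}\label{lem:seen}
For every closed $A\subseteq D$, the rational function $\psi_Ah$ is nonzero.
\end{lemma}

\begin{proof}
We use downward induction on $|A|$. If $A=D$ then $Z=M$ and $L_C$ is diagonal,
so $\psi_Ah=e_M^\top h\ne0$.

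Let $A\ne D$. The subgraph induced on $D$ has a terminal component that is
disjoint from $A$, and this component contains a node $s\in M$. Put
\[
\hat A:=A\cup\An(\{s\}),\quad \hat Z:=Z(\hat A),\quad T:=Z+s .
\]
Note that $s\in\hat Z\setminus Z$, and that $s$ has no out-neighbor in
$D\setminus\hat A$.

We claim that $\An_C(T)=\An_C(\hat Z)=Z\cup(\hat A\setminus A)$. The last set is
closed in $G_C$, and contains $T$ and $\hat Z$. Conversely, each node of
$\hat A\setminus A$ has a walk to $s$. This walk avoids the closed set $A$, so it
is a walk in $G_C$. Also, each node of $Z\setminus\hat Z$ has an out-neighbor in
$\hat A\setminus A$. This proves the claim.

Thus, $T$ and $\hat Z$ lie in one $C$-class $\K$, and $Z\notin\K$ because
$\An_C(Z)=Z$. By Lemma~\ref{lem:irr}, $q:=\det(\lambda_ZI+L_C[\K])$ is
irreducible. It divides $\det H$, by block triangularity. Let $J$ be the
adjugate of $H$. Over the fraction field of $\R[\lambda,\eps]/(q)$ the matrix
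$H$ is singular, so $J$ has rank at most one. Hence
\begin{equation}\label{eq:minor}
(e_Z^\top Jh)\,J_{\hat Z,T}\equiv J_{Z,T}\,(e_{\hat Z}^\top Jh)\pmod q .
\end{equation}
We show that $q$ divides neither factor on the right. Then $e_Z^\top Jh\ne0$,
which is the assertion of the lemma.

{\sl The first factor.} Set $\eps_i=0$ for $i\ne s$. Then $H$ is a diagonal
matrix plus $\eps_sW_s$, so
\[
J_{Z,T}=-\eps_s(W_s)_{Z,T}\prod_{Q\ne Z,T}(\lambda_Z-\lambda_Q)+O(\eps_s^2).
\]
By Lemma~\ref{lem:entries}, $(W_s)_{Z,T}\ne0$. If $q$ divided $J_{Z,T}$, then
comparing lowest-order terms in $\eps_s$ would show that $q|_{\eps=0}$ divides
the displayed product. But $q|_{\eps=0}$ has the factor $\lambda_Z-\lambda_T$,
and the product does not.

{\sl The second factor.} Now set instead $\eps_i=0$ for $i\in\hat A$, so that
$L_C$ becomes $L_{D\setminus\hat A}$. Node $s$ is isolated in
$G_{D\setminus\hat A}$. Hence $\lambda_{\hat Z}I+L_{D\setminus\hat A}$ is the
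direct sum of two blocks, indexed by the sets that do and do not contain $s$,
and the first block does not involve $\lambda_s$. It follows that
$\psi_{\hat A}$ is supported on the sets containing $s$, and does not involve
$\lambda_s$. In particular, $\psi_{\hat A}e_Z=0$.

Substitute $\lambda_s:=\lambda_Z-\lambda_{\hat Z-s}$, so that
$\lambda_{\hat Z}=\lambda_Z$. This leaves $\psi_{\hat A}$ unchanged, and gives
$\psi_{\hat A}H=0$. Column $\hat Z$ of $H$ becomes zero, so $q$ becomes zero.
The entry $J_{\hat Z,\hat Z}$ stays nonzero, because at $\eps=0$ it is
$\prod_{Q\ne Z,\hat Z}(\lambda_Z-\lambda_Q)$, and no factor here is proportional
to $\lambda_Z-\lambda_{\hat Z}$. So the left kernel of $H$ is now
one-dimensional. It contains the rows of $J$, and therefore
\[
e_{\hat Z}^\top Jh=J_{\hat Z,\hat Z}\,\psi_{\hat A}h .
\]
This is nonzero by the induction hypothesis. Our substitutions annihilate $q$
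but not $e_{\hat Z}^\top Jh$, so the former does not divide the latter.
\end{proof}

\begin{proposition}\label{prop:cyclic}
Let $h$ and $r$ be as in Thm.~\ref{thm:mean}. There are real values of
$\lambda,\eps$ for which $1,h,Lh,\dots,L^{r-2}h$ is a basis of $\F(h)$.
\end{proposition}

\begin{proof}
Work first over the field $\R(\lambda,\eps)$. The $V$-classes are the families
$\K_A:=\{T:\An(T)=A\}$ with $A$ closed. Thus,
\[
\det(zI-L)=\prod_{A\text{ closed}}\chi_A,\quad \chi_A:=\det(zI-L[\K_A]).
\]
By Lemma~\ref{lem:irr} and Gauss's lemma, each $\chi_A$ is irreducible over
this field. Let $\mu(z)$ be the monic polynomial of least degree with
$\mu(L)h=0$. It is the product of some of the $\chi_A$. In particular, its
coefficients are polynomials in $\lambda,\eps$, and the identity $\mu(L)h=0$
can be specialized.

Let $M$ be a maximal monomial of $h$, let $A\subseteq\An(M)$ be closed, and let
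$Z:=Z(A)$. Set $\eps_i=0$ outside $\An(M)\setminus A$, and multiply the identity
by $\psi_A$. By~\eqref{eq:psi} and Lemma~\ref{lem:seen}, the specialized $\mu$
vanishes at $z=-\lambda_Z$. Now set $\eps=0$. Each $\chi_{A'}$ becomes
$\prod_{T\in\K_{A'}}(z+\lambda_T)$, and by~\eqref{eq:AnZ} this vanishes at
$-\lambda_Z$ only for $A'=A$. Hence $\chi_A$ is a factor of $\mu$.

Consequently, $\deg\mu$ is at least the number of sets $T$ that are contained
in $\An(M)$ for some monomial $M$ of $h$. This number is $r$. As $\F(h)$ is
$L$-invariant, it is spanned by the vectors $L^kh$. Since $L1=0$, the vector $h$
is also cyclic in the $(r-1)$-dimensional quotient of $\F(h)$ by the constants.
So $1,h,\dots,L^{r-2}h$ is a basis. Its determinant is a nonzero polynomial in
$\lambda,\eps$, and we choose a real point where it does not vanish.
\end{proof}

We are now ready to prove the two theorems.

\begin{proof}[Proof of Thm.~\ref{thm:mean}]
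The first assertion holds because each $\F_{\An(M)}$ is invariant under every
$P_u$. For the second, fix a control sequence. The determinant of the proposed
basis, relative to a fixed basis of $\F(h)$, is a polynomial in $\theta$. Only
finitely many control sequences are relevant, so it suffices to show that each
of these polynomials is nonzero.

Take $\lambda,\eps$ from Prop.~\ref{prop:cyclic}, and for $\delta\ne0$ put
\begin{align*}
\gamma_j^1&=\pi_j,\qquad \gamma_j^0=1-\pi_j,\\
\beta_i^1&=\delta(\lambda_i\xi_i+\eps_i),\qquad
\beta_i^0=\delta(\lambda_i(1-\xi_i)-3\eps_i),\\
\alpha_i^a&=1-\beta_i^0-\beta_i^1-\delta\eps_i(1+a).
\end{align*}
The entries of $\tilde U(k)$ are then independent with means $\pi_j$, so
$P_u=P$ does not depend on $u$. Each node flips with probability $O(\delta)$.
The mean increment of node $i$ in state $x$ is
\[
\beta_i^1(1-x_i)-\beta_i^0x_i+\delta\eps_i(1+x_i)(f_i(x,\pi)-x_i).
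\]
Checking $x_i=0$ and $x_i=1$ shows that this equals
$\delta(-\lambda_i\phi_i+\eps_iw_i(x,\pi))$. Simultaneous flips contribute
$O(\delta^2)$, so $L_\delta:=(P-I)/\delta$ tends to $L$ as $\delta\to0$. For
small $\delta$, the functions $1,h,\dots,L_\delta^{r-2}h$ therefore form a basis
of $\F(h)$. They have the same span as $1,h,\dots,P^{r-2}h$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Assume~(a), and let $h:=\prod_{i\in\I}x_i$. Then $\F(h)=\F_V$, so~(b) follows
from Thm.~\ref{thm:mean} and~\eqref{eq:mean}. Clearly (b) implies~(c), and (c)
implies~(d). If~(a) fails, then two initial states that differ only outside
$\An(\I)$ give the same output distribution for every $\theta$, so~(d) fails.
\end{proof}

\begin{example}
Each feature of the node noise has a role. Consider networks without inputs.
If all $\alpha_i^a=0$, then two states with the same output and the same
successor under~\eqref{eq:bcn} remain indistinguishable. If all $\beta_i^b=0$,
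the same is true of two fixed points with the same output. Finally, let
$\alpha_i^0=\alpha_i^1$ for all $i$, and consider the ring
\begin{equation}\label{eq:ring}
X_i(k+1)=X_{i-1}(k),\quad\text{indices modulo }n\ge2 .
\end{equation}
By~\eqref{eq:t}, $P$ maps affine functions to affine functions. The means of
one node then give at most $n$ independent numbers, and cannot determine the
initial distribution.
\end{example}

\subsection{Observer Design}

By Thm.~\ref{thm:main}, an arbitrary initial distribution can be recovered by
solving a linear system whose size is that of the answer, namely $2^n$. We now
consider a fixed unknown initial state $x$, and show that it can be recovered
locally. The data are independent \emph{runs} of the network, all starting
from $x$ and using the same control sequence $U$. The observer need not know
$U$.

\begin{lemma}\label{lem:local}
Suppose that the shortest walk from $v$ to $s$ has length $\ell\ge1$, and let
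\[
y_{x,U}(\theta):=\E[X_s(\ell+1)\mid X(0)=x].
\]
If $x_v\ne x'_v$, then the polynomials $y_{x,U}$ and $y_{x',U'}$ are different,
for all control sequences $U,U'$.
\end{lemma}

\begin{proof}
Use the parameters~\eqref{eq:t}. The value $X_v(k)$ can affect $X_s(\ell+1)$
only if $k\le1$. So of the four parameters $t_v^{ab}$, only the two with $a=x_v$
can occur in $y_{x,U}$. It suffices to show that at least one does.

Let $v=v_\ell\to\dots\to v_0=s$ be a shortest walk. Set
$\gamma_j^1=1-\gamma_j^0=\pi_j$ and $t_v^{ab}=\tau$. Set
$t_i^{ab}=\xi_i+\eps_ib$ for $i\in\{v_0,\dots,v_{\ell-1}\}$, and
$t_i^{ab}=\xi_i$ for all other nodes. Temporarily use a separate variable
$\eps_{i,k}$ for the step that produces $X_i(k)$. When $\eps_{i,k}=0$, the value
$X_i(k)$ is a fresh random bit with mean $\xi_i$.

It follows that every monomial in these variables that occurs in
$\partial y_{x,U}/\partial\tau$ contains a chain of updates leading from
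$X_v(1)$ to $X_s(\ell+1)$. As the walk is shortest, the only such monomial of
degree $\ell$ is $\prod_{l<\ell}\eps_{v_l,\ell+1-l}$. To find its coefficient,
set all the other $\eps_{i,k}$ to zero. When $v_l$ is updated in the chain, all
its arguments except $v_{l+1}$ are then fresh independent bits, with means given
by $\xi$ and $\pi$. So the coefficient is
\[
\prod_{l=0}^{\ell-1}(\partial_{v_{l+1}}f_{v_l})(\xi,\pi)\ne0 .
\]
Being the only term of degree $\ell$, it survives when we put
$\eps_{i,k}=\eps_i$ again. Hence $y_{x,U}$ depends on $\tau$.
\end{proof}

Suppose that every $f_i$ has at most $K\ge1$ arguments, counting inputs. Suppose
also that every unmeasured node $v$ is assigned a measured node $s(v)$, at
distance $\ell(v)\le d$ from $v$. Put
\[
B:=(K+1)^{d+2}.
\]
Tracing $X_{s(v)}(\ell(v)+1)$ back to time zero involves at most
$\sum_{l=0}^{d+1}(K+1)^l\le B$ variables $X_i(k)$ and $\tilde U_j(k)$. Its mean
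is thus an integer polynomial in $\theta$ of degree at most $B$, which depends
on at most $B$ bits of $(x,U)$. We call an assignment to these bits a
\emph{pattern} for $v$. The \emph{gap} $\Delta_v$ is the least distance between
the means of two patterns that disagree on $x_v$. By Lemma~\ref{lem:local}, all
gaps are positive for generic $\theta$.

\begin{proposition}\label{prop:observer}
Suppose that all gaps are at least $\Delta>0$, and let $\zeta\in(0,1)$. For
every $x$ and $U$, the following observer returns $x$ with probability at least
$1-\zeta$.
\begin{enumerate}[(a)]
\item Record the outputs on $[0,d+1]$ in
$R:=\lceil2\Delta^{-2}\ln(2n/\zeta)\rceil$ runs, and read the measured entries of
$x$ at time zero.
\item For each unmeasured $v$, average $X_{s(v)}(\ell(v)+1)$ over the runs.
\item Return the value of $x_v$ in a pattern whose mean is closest to this
average.
\end{enumerate}
The observer uses $2^{O(B)}n+O(nR)$ arithmetic operations.
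\end{proposition}

\begin{proof}
By Hoeffding's inequality, an average deviates from its mean by $\Delta/2$ or
more with probability at most $2e^{-R\Delta^2/2}\le\zeta/n$. If none does, then
every closest pattern has the correct value of $x_v$. For each $v$ there are at
most $2^B$ patterns, and the mean of each is a sum of at most $2^B$ products.
This gives the operation count.
\end{proof}

\subsection{Output Selection and Minimal Observability}

\begin{problem}\label{prob:min}
Given the update functions of a BCN, find a smallest set $\I$ for which the
noisy BCN is observable for generic $\theta$.
\end{problem}

Let $c$ be the number of terminal components of $G$. Statement~(a) of
Thm.~\ref{thm:main} holds iff $\I$ meets all of them. Strongly connected
components can be computed in linear time, so we obtain the following.

\begin{corollary}\label{cor:opt}
The solutions of Problem~\ref{prob:min} are exactly the sets consisting of one
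node from each terminal component. One can be found in time linear in the size
of $G$. For no value of $\theta$ do fewer than $c$ sensors give observability.
\end{corollary}

With so few sensors the gaps may be tiny. Algorithm~\ref{alg:select} adds
sensors so that the observer of Prop.~\ref{prop:observer} becomes efficient.

\begin{algorithm}
\caption{Output selection for an efficient observer}\label{alg:select}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\Require The BCN, $\theta$, an integer $d\ge1$, and $\Delta>0$.
\Ensure A set $\I$ for which all gaps are at least $\Delta$.
\State let $\I$ contain one node from each terminal component
\State compute the distance from every node to $\I$
\State split the nodes into $d+1$ groups by this distance modulo $d+1$, and add
a smallest group to $\I$
\State for each $v\notin\I$, choose a nearest $s(v)\in\I$ and compute $\Delta_v$
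\State add to $\I$ every such $v$ with $\Delta_v<\Delta$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:select}
Suppose that every update function has at most $K$ arguments, and that the
failure probabilities are drawn independently, each with a density bounded by
$1/\sigma$. Run Algorithm~\ref{alg:select} with
\[
\Delta:=\eta^B,\qquad \eta:=\frac{\sigma}{2B\,4^B(d+1)} .
\]
It uses $2^{O(B)}n$ arithmetic operations, and
\[
\E|\I|\le c+\frac{2n}{d+1}.
\]
With these sensors, the observer of Prop.~\ref{prop:observer} recovers any
initial state, under any control sequence, with probability at least $1-\zeta$
from $R=e^{O(B^2+B\ln(1/\sigma))}\ln(2n/\zeta)$ runs.
\end{theorem}

Fix $K$, $\sigma$ and $\zeta$. For constant $d$, the selection takes linear
time, and the observer uses $O(\log n)$ runs and $O(n\log n)$ operations. For
large $n$ we may instead take $d+2=\lfloor\ln\ln n/(2\ln(K+1))\rfloor$. Then
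$B\le\sqrt{\ln n}$, so both the number of runs and the number of operations are
polynomial, and $\E|\I|=c+O(n/\log\log n)$.

\begin{proof}[Proof of Thm.~\ref{thm:select}]
We use a standard estimate: a nonzero integer polynomial $g$ of degree at most
$B$ satisfies
\begin{equation}\label{eq:small}
\Pr[\,|g(\theta)|<\eta^B]\le2B\eta/\sigma
\end{equation}
for all $\eta\in(0,1]$. This is clear for constants, and we proceed by induction
on the number of variables, for all $B$ at once. Let $g$ have degree $b$ in its
last variable. Its leading coefficient has degree at most $B-b$, so has modulus
at least $\eta^{B-b}$ except with probability $2(B-b)\eta/\sigma$. Given the
other variables, the last one is at distance at least $\eta$ from all $b$
complex roots except with probability $2b\eta/\sigma$. This
proves~\eqref{eq:small}.

After step~3 there are at most $c+n/(d+1)$ sensors. Along a shortest walk to the
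set chosen in step~1, the distance drops by one at each step. So every node is
now within distance $d$ of a sensor. For each remaining $v$,
apply~\eqref{eq:small} to the at most $4^B$ differences that define $\Delta_v$.
They are nonzero polynomials by Lemma~\ref{lem:local}. Hence $v$ is added in
step~5 with probability at most $4^B\cdot2B\eta/\sigma=1/(d+1)$, which gives the
bound on $\E|\I|$.

The graph computations take $O(Kn)$ time, and each gap costs $2^{O(B)}$
operations. After step~5 every unmeasured node has gap at least $\Delta$, so
Prop.~\ref{prop:observer} applies.
\end{proof}

Additional sensors cannot be avoided in general, even though the
ring~\eqref{eq:ring} has $c=1$.

\begin{proposition}\label{prop:lower}
Consider the ring~\eqref{eq:ring} with all $\alpha_i^a\in[0,\sigma]$ and all
$\beta_i^b\in[\sigma,2\sigma]$, where $0<\sigma\le1/5$. Suppose that an observer
with $m\ge1$ sensors recovers every initial state with probability at least
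$2/3$ from $R$ runs of any length. Then $R\ge\frac13(1-\sigma)^{1-n/m}$.
\end{proposition}

\begin{proof}
Some node is at distance $\ell\ge n/m-1$ from the set of sensors. Take two
initial states that differ only at this node. Couple their trajectories by using
the same uniform random number for each update. By~\eqref{eq:t},
\[
|t_i^{1b}-t_i^{0b}|\le\sigma,\qquad |t_i^{a1}-t_i^{a0}|\le1-2\sigma .
\]
The expected number of disagreeing nodes is therefore multiplied by at most
$1-\sigma$ at each step. The outputs agree before time $\ell$, and by time $\ell$
the trajectories have merged, except with probability at most $(1-\sigma)^\ell$.
The data from $R$ runs thus have total variation distance at most
$R(1-\sigma)^\ell$. The assumed observer requires this to be at least $1/3$.
\end{proof}

For fixed $\sigma$, polynomially many runs thus require $\Omega(n/\log n)$
sensors on the ring. We leave open the gap between this bound and the
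$O(n/\log\log n)$ bound above.

\subsection{A Biological Example}

Consider the nine-node model of the mammalian cell cycle of Faur\'e et
al.~\cite{faure}, with the equations and numbering used in~\cite{wm}. Without
noise, the minimal number of sensors is eight~\cite{laschov,wm}. The dependency
graph contains the cycle
\[
1\to2\to3\to5\to7\to9\to6\to8\to4\to1,
\]
so it is strongly connected. By Corollary~\ref{cor:opt}, with generic failure
probabilities any one of the nine proteins suffices. The probabilities that this
protein is active at times $0,\dots,510$ determine the initial distribution of a
cell population over all $512$ states.

A shorter record suffices if all the cells start in the same state. Nodes $1,2$
are at distance one from node~$3$, nodes $4,5,9$ are at distance two, and nodes
$6,7,8$ are at distance three. By Lemma~\ref{lem:local}, for generic $\theta$ the
exact means of $X_3$ at times $0,\dots,4$ determine the initial state, whatever
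the control sequence.

\end{document}
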